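\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{thmA}{Theorem~\ref{thm:explicit}}
\newtheorem*{thmB}{Theorem~\ref{thm:main}}
\newtheorem*{thmC}{Theorem~\ref{thm:positive}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sm}{\operatorname{\mathbf{sum}}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}

\title[Generic continuity of magnitude can fail in dimension three]{Magnitude need not be generically continuous in a three-dimensional normed space}
\author{Claude}
\date{Autonomous unpublished manuscript}

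\begin{document}

\begin{abstract}
Katsumasa, Roff and Yoshinaga proved that magnitude is continuous along a generic Gromov--Hausdorff line to a finite metric space with invertible similarity matrix. We show that this can fail when the points lie in a normed space and one perturbs their coordinates instead of their distances. In each dimension $d\geq3$, every norm can be approximated by polyhedral norms with the following property: for every nonempty finite set $X$ and every nonempty open interval $I$, there is a nonempty open set of lines to $X$ along which magnitude tends to a value in $I$. Dimension three is the least possible. The norms with this property form a meagre set, and no $\ell_p$-norm is among them.
\end{abstract}

\maketitle

\section{Introduction}

The magnitude of a finite metric space $X$, introduced by Leinster \cite{L}, is computed from the \emph{similarity matrix} $Z_X=(e^{-d(x,x')})_{x,x'\in X}$. When this matrix is invertible,
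\[
|X|=\sm(Z_X^{-1}),
\]
where $\sm$ adds up the entries of a matrix or vector. Magnitude is read as an effective number of points, so a tight cluster ought to count as a single point. In particular, writing $tX$ for $X$ with its distances multiplied by $t$, one expects the \emph{one-point property} $\lim_{t\to0}|tX|=1$.

This expectation can fail. Willerton found a space whose small-scale limit is $6/5$ \cite[Ex.~2.2.8]{L}. The limit can be any real number greater than $1$ \cite[Thm.~3.8]{RY}, it can be less than $1$ \cite{K}, and it can be infinite \cite[Thm.~3.2]{P}. Indeed, magnitude is nowhere continuous on the Gromov--Hausdorff space of finite metric spaces \cite[Thm.~2.5]{KRY}.

Three theorems say that such failures are exceptional. Roff and Yoshinaga proved that the one-point property holds on a dense open set of $n$-point metric spaces \cite[Thm.~2.3]{RY}. Katsumasa, Roff and Yoshinaga proved that, if $Z_X$ is invertible, magnitude converges to $|X|$ along a dense open set of \emph{lines} to $X$, meaning families of spaces whose distances are affine in a parameter \cite[Thm.~4.1]{KRY}. Yoshinaga then showed that, for fixed cluster sizes, the bad approaches to such an $X$ have Lebesgue density zero \cite[Cor.~4.5]{Y}. The authors of \cite{KRY} argue that generic stability of this kind is what applications require.

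In all three theorems the $\binom n2$ distances are perturbed independently. Data, however, often consist of points in a fixed normed space $U=(\R^d,\|\cdot\|)$, and noise acts on their $nd$ coordinates. For large $n$ the resulting distance matrices form a null set, about which the three theorems say nothing.

If $U$ is \emph{positive definite}, meaning that its finite subsets have positive definite similarity matrices, there is no difficulty. Pendyala \cite[Thm.~5.1]{P} has proved that magnitude is then Hausdorff continuous on finite subsets, as conjectured in \cite[Conj.~1.3]{KRY}; see also \cite{KL} for $\ell_1^d$ and \cite[Thm.~3.1]{LM} for the one-point property. For other norms, bad configurations certainly occur, since every finite metric space embeds in some $\ell_\infty^d$. One might still hope that they can always be removed by moving the points slightly. This paper shows that they cannot.

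\subsection*{Summary of results}

We begin with an explicit example. For $s\in\{-1,0,1\}^3$, let $\zeta(s)$ be the number of zero entries of $s$, and put
\begin{equation}\label{eq:eta}
\|z\|_{(\eta)}=\max_{s\in\{-1,0,1\}^3}(1+\eta\zeta(s))\,(s\cdot z)\qquad(z\in\R^3).
\end{equation}
At $\eta=0$ this is the taxicab norm. For small $\eta>0$ its unit ball is an octahedron with the edges and vertices shaved off.

\begin{thmA}
Let $0<\eta<1/64$. For some $n\leq794$, there is a nonempty open set of $n$-point configurations in $(\R^3,\|\cdot\|_{(\eta)})$, none of which has the one-point property.
\end{thmA}

The main theorem says that this behaviour occurs near every norm, at every finite set, and with limits in any prescribed interval. By a \emph{line to $X$ in $U$} we mean a family $X_t(u)$ obtained by splitting the points of $X$ into finitely many points which move apart with constant velocities $u$ (Definition~\ref{def:line}). When the unit ball is a polytope, these are lines in the sense of \cite{KRY}.

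\begin{thmB}
Let $d\geq3$, let $N$ be a norm on $\R^d$, and let $\theta>0$. There is a polyhedral norm with $(1-\theta)N\leq\|\cdot\|\leq(1+\theta)N$ for which $U=(\R^d,\|\cdot\|)$ has the following property. For every nonempty finite $X\subset U$ and every nonempty open interval $I\subseteq\R$, there is a nonempty open set of lines to $X$ in $U$ on which $\lim_{t\to0}|X_t(u)|$ exists and belongs to $I$.
\end{thmB}

The number of moving points depends on $X$ and $I$. For example, a norm on $\R^3$ as close as we like to the Euclidean one admits a finite set all of whose small perturbations have small-scale limit between $-2$ and $-1$. Thus \cite[Thm.~4.1]{KRY} has no analogue for general normed spaces. Nor can positive definiteness in \cite[Conj.~1.3]{KRY} be relaxed to closeness to a positive definite norm, even if only generic continuity is asked for.

The last result limits how far Theorem~\ref{thm:main} can itself be improved.

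\begin{thmC}
\begin{enumerate}
\item If $\dim U\leq2$, then $|X_t(u)|\to|X|$ along every line to every nonempty finite $X\subset U$.
\item For the $\ell_p$-norms on $\R^d$ with $1\leq p\leq\infty$, and for a residual set of norms on $\R^d$, the one-point property holds on a dense open set of $n$-point configurations, for every $n$.
\end{enumerate}
\end{thmC}

Part (1) is a direct consequence of \cite{P}. The case $p=\infty$ of part (2) rests on a parity argument. It shows that polyhedrality alone is not to blame, and that generic validity of the one-point property does not pass to linear subspaces.

Our constructions build on two earlier observations. One is a sufficient condition for failure of the one-point property, due to Roff and Yoshinaga \cite[Rmk.~2.4]{RY}, which we extend to several clusters in Section~\ref{sec:res}. The other comes from interpolation theory: taxicab distance matrices of grids are singular \cite{DLC,RS}. That degeneracy disappears when the grid is perturbed generically. Section~\ref{sec:slack} shows that a small change of norm can make it persist, and Section~\ref{sec:main} gains control of the resulting limits.

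\subsection*{Open questions}

Our examples depend on the flat faces of the unit ball, and we have not tried to make them small.

\begin{question}
Can the one-point property fail on a nonempty open set of configurations in a strictly convex, finite-dimensional normed space?
\end{question}

\begin{question}
What is the least $n$ for which it fails on a nonempty open set of $n$-point configurations in some three-dimensional normed space?
\end{question}

\section{Resonant configurations and their limits}\label{sec:res}

Let $U=(\R^d,\|\cdot\|)$. A \emph{configuration} is an injective map $y\colon A\to U$, $p\mapsto y_p$, where $A$ is a nonempty finite set. The configurations indexed by $A$ form an open subset of $U^A$.

\begin{definition}\label{def:line}
Let $X=\{x_1,\dots,x_m\}\subset U$, and let $u=(u^1,\dots,u^m)$ be a tuple of configurations $u^i\colon A_i\to U$. The \emph{line to $X$ in $U$} with velocities $u$ is the family
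\[
X_t(u)=\{x_i+tu^i_p\mid 1\leq i\leq m,\ p\in A_i\}\qquad(0<t\ll1).
\]
An \emph{open set of lines} is an open set of tuples $u$, for some fixed $A_1,\dots,A_m$.
\end{definition}

Until Section~\ref{sec:positive}, the norm of $U$ is \emph{polyhedral}: $\|z\|=\max_{\varphi\in\mathcal F}\varphi(z)$ for a finite set $\mathcal F=-\mathcal F$ of linear functionals. The distances in $X_t(u)$ are then affine in $t$ on some interval $[0,t_0]$. After rescaling $t$, we therefore have a line in the sense of \cite[Def.~3.1]{KRY}.

Call $z\in U$ \emph{regular} if the norm agrees near $z$ with a linear functional, which we denote by $\varphi_z$. The regular vectors form a dense open cone, and $\varphi_{-z}=-\varphi_z$.

For a configuration $y$ and a vector $w\in\R^A$, write
\[
D_y=(\|y_p-y_q\|)_{p,q\in A},\qquad
\mu_y(w)=\sum_pw_py_p,\qquad
Q_y(w)=\sum_{p,q}w_pw_q\|y_p-y_q\|^2.
\]
We call $\mu_y(w)$ the \emph{moment} of $w$. If $\sm(w)=0$, it is unchanged by translating $y$. The all-ones vector is denoted by $\one$.

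\begin{definition}
A vector $v$ is \emph{neutral} for $y$ if $D_yv=\one$ and $\sm(v)=0$. The configuration $y$ is \emph{resonant} if $D_y$ is invertible and $v=D_y^{-1}\one$ is neutral. In that case we put $\mu(y)=\mu_y(v)$ and $\kappa(y)=Q_y(v)$. It is \emph{stably resonant} if every configuration in some neighbourhood of $y$ is resonant.
\end{definition}

Both $\mu$ and $\kappa$ are continuous and translation invariant on resonant configurations. To compute limits with them, we first simplify the distances between clusters.

\begin{lemma}\label{lem:sep}
Given $X$ and $u$, one can translate the configurations $u^i$ and choose functionals $\varphi_{ij}=-\varphi_{ji}$ so that, for $i\neq j$, all $p,q$ and all small $t>0$,
\begin{equation}\label{eq:sep}
\|x_i-x_j+t(u^i_p-u^j_q)\|=\|x_i-x_j\|+t\varphi_{ij}(u^i_p-u^j_q).
\end{equation}
The same holds, with the same $\varphi_{ij}$, for all tuples near the translated one.
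\end{lemma}

\begin{proof}
For small $t>0$ we have
\[
\|z+tw\|=\|z\|+t\max\{\varphi(w)\mid\varphi\in\mathcal F,\ \varphi(z)=\|z\|\}.
\]
Choose $b_1,\dots,b_m\in U$ so that distinct members of $\mathcal F$ take distinct values at $b_i-b_j$ whenever $i\neq j$. Let $\varphi_{ij}$ be the unique maximizer for $z=x_i-x_j$ and $w=b_i-b_j$. Now translate $u^i$ by $\lambda b_i$ with $\lambda$ large.
\end{proof}

\begin{proposition}\label{prop:limit}
Suppose that \eqref{eq:sep} holds and that each $u^i$ is resonant. Put $\mu_i=\mu(u^i)$ and $z_{ij}=e^{-\|x_i-x_j\|}$. Define $m\times m$ matrices $B$ and $C$ by $B_{ii}=1$, $C_{ii}=\kappa(u^i)/2$ and
\[
B_{ij}=z_{ij}\varphi_{ij}(\mu_i),\qquad
C_{ij}=z_{ij}\varphi_{ij}(\mu_i)\varphi_{ji}(\mu_j)\qquad(i\neq j).
\]
If the matrix
\[
\Gamma=\begin{pmatrix}Z_X&-B^\top\\-B&C\end{pmatrix}
\]
is invertible, then $|X_t(u)|$ converges as $t\to0$ to the sum of the entries in the upper left $m\times m$ block of $\Gamma^{-1}$.
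\end{proposition}

\begin{proof}
Let $D_i=D_{u^i}$ and $v_i=D_i^{-1}\one$. Choose a standard basis vector $\delta_i\in\R^{A_i}$ and a complement $W_i$ of $\R v_i$ in $\one^\perp\subset\R^{A_i}$. The form $D_i$ is nondegenerate on $W_i$. Indeed, every $f\in W_i$ satisfies $f^\top D_iv_i=\sm(f)=0$. If $f$ is also $D_i$-orthogonal to $W_i$, then $D_if\in\R\one$, so $f\in\R v_i$ and $f=0$.

We express the form $Z_{X_t(u)}$ in the basis consisting of the vectors $\delta_i$, the vectors $t^{-1}v_i$, and the vectors $t^{-1/2}f$ with $f$ running through a basis of each $W_i$. The $i$th diagonal block of $Z_{X_t(u)}$ is
\[
\one\one^\top-tD_i+\tfrac12t^2D_i^{\langle2\rangle}+O(t^3),
\]
where $D_i^{\langle2\rangle}$ is the entrywise square. Since $D_iv_i=\one$ and $\sm(v_i)=0$, in the new basis this block tends to
\[
\begin{pmatrix}1&-1&0\\-1&\kappa(u^i)/2&0\\0&0&-D_i|_{W_i}\end{pmatrix}.
\]
By \eqref{eq:sep}, the $(i,j)$ block for $i\neq j$ is $z_{ij}a_{ij}a_{ji}^\top$, where $a_{ij}=(e^{-t\varphi_{ij}(u^i_p)})_{p\in A_i}$. The scalar products of $a_{ij}$ with $\delta_i$, $t^{-1}v_i$ and $t^{-1/2}f$ tend to $1$, $-\varphi_{ij}(\mu_i)$ and $0$ respectively.

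The whole matrix therefore tends to the direct sum of $\Gamma$ and the invertible matrices $-D_i|_{W_i}$. Finally, $\one$ has scalar product $1$ with each $\delta_i$ and $0$ with every other basis vector. Computing $\one^\top Z_{X_t(u)}^{-1}\one$ in this basis gives the result.
\end{proof}

\begin{remark}\label{rem:one}
Take $m=1$, and let $Y$ be the image of a resonant configuration. If $\kappa\neq2$, then $|tY|\to\kappa/(\kappa-2)$. For instance, Willerton's space has $\kappa=12$. If $\kappa=2$, the determinant of the matrix in the proof tends to zero while its first diagonal cofactor has a nonzero limit, so $|tY|$ is unbounded. (It is defined for small $t$ by \cite[Rmk.~2.1]{RY}.) Thus a resonant configuration never has the one-point property. This is the criterion of \cite[Rmk.~2.4]{RY}.
\end{remark}

We will combine configurations $y\colon A\to U$ and $y'\colon A'\to U$ as follows. Choose a regular vector $b$, and translate $y$ by so large a positive multiple of $b$ that all the differences $y_p-y'_q$ are regular with functional $\varphi=\varphi_b$. The resulting configuration on $A\sqcup A'$ is a \emph{distant union} of $y$ and $y'$. Writing $\varphi(y)$ for the vector $(\varphi(y_p))_p$, its distance matrix $D$ satisfies
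\begin{equation}\label{eq:union}
D\begin{pmatrix}w\\w'\end{pmatrix}=
\begin{pmatrix}
D_yw+\sm(w')\,\varphi(y)-\varphi(\mu_{y'}(w'))\one\\
D_{y'}w'-\sm(w)\,\varphi(y')+\varphi(\mu_y(w))\one
\end{pmatrix}.
\end{equation}
This formula remains valid after small perturbations of $y$ and $y'$.

\begin{lemma}\label{lem:add}
If $y$ and $y'$ are stably resonant and $\mu(y)=\mu(y')=0$, then a distant union of them is stably resonant, with $\mu=0$ and $\kappa=\kappa(y)+\kappa(y')$.
\end{lemma}

\begin{proof}
Consider any small perturbation of the union, and continue to call its parts $y$ and $y'$. Let $v,v'$ be their neutral vectors. The numbers $a=\varphi(\mu(y))$ and $a'=\varphi(\mu(y'))$ are small, so $1+aa'\neq0$. By \eqref{eq:union},
\begin{equation}\label{eq:cc}
D(cv,c'v')=\bigl((c-a'c')\one,\ (c'+ac)\one\bigr),
\end{equation}
so the union has a neutral vector of the form $(cv,c'v')$.

Suppose that $D(w,w')=0$. Pairing the two rows of \eqref{eq:union} with $v$ and $v'$ gives $\sm(w)+a\sm(w')=0$ and $\sm(w')-a'\sm(w)=0$. Hence both sums vanish. Then \eqref{eq:union} shows that $w\in\R v$ and $w'\in\R v'$, and \eqref{eq:cc} gives $(w,w')=0$. So $D$ is invertible.

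For the unperturbed union, $a=a'=0$ and the neutral vector is $(v,v')$. Its moment is zero, and the cross term in $\kappa$ is $2\sum_{p,q}v_pv'_q\varphi(y_p-y'_q)^2=-4aa'=0$.
\end{proof}

\section{Resonance can survive every small perturbation}\label{sec:slack}

Resonance imposes an equation on the distances, and we need a reason for that equation to hold identically in the coordinates. The reason will be that the derivatives of the distances form matrices of low rank.

Suppose that the differences $y_p-y_q$, $p\neq q$, of a configuration are all regular. Let $e_1,\dots,e_d$ be the standard basis, and define antisymmetric matrices $\Phi^1,\dots,\Phi^d$ by $\Phi^k_{pq}=\varphi_{y_p-y_q}(e_k)$ and $\Phi^k_{pp}=0$. They do not change when $y$ is perturbed slightly. Let $y^k\in\R^A$ be the $k$th coordinate of $y$, and multiply elements of $\R^A$ pointwise. Since $\|y_p-y_q\|=\sum_k\Phi^k_{pq}(y^k_p-y^k_q)$, we have
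\begin{equation}\label{eq:comm}
D_yw=\sum_{k=1}^d\bigl(y^k\,\Phi^kw-\Phi^k(y^kw)\bigr).
\end{equation}

\begin{definition}
A configuration $y$ with regular differences is \emph{slack} if there is a subspace $V\subseteq\R^A$, containing $\one$ and all columns of all the $\Phi^k$, such that for $f_0,\dots,f_d\in V$,
\begin{equation}\label{eq:indep}
f_0+y^1f_1+\dots+y^df_d=0\quad\Longrightarrow\quad f_0=\dots=f_d=0.
\end{equation}
\end{definition}

Let $\pi$ be the orthogonal projection onto $V$. Taking adjoints, \eqref{eq:indep} says that
\[
T_y\colon\R^A\to V^{d+1},\qquad T_yw=\bigl(\pi w,\pi(y^1w),\dots,\pi(y^dw)\bigr)
\]
is surjective. Note that $\sm(\pi w)=\sm(w)$, and that $\Phi^k\pi=\Phi^k$ by antisymmetry.

\begin{lemma}\label{lem:slack}
Let $y$ be slack.
\begin{enumerate}
\item Every $y'$ near $y$ is slack, and $D_{y'}$ has the same rank as $D_y$. If $y$ has a neutral vector, then so does $y'$.
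\item If $\one$ is in the span of the columns of $\Phi^1,\dots,\Phi^d$, then $y$ has a neutral vector.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition \eqref{eq:indep} is open, so nearby configurations are slack with the same $V$ and $\Phi^k$. By \eqref{eq:comm} and \eqref{eq:indep}, the equation $D_yw=c\one$ is equivalent to
\[
\Phi^1w=\dots=\Phi^dw=0\quad\text{and}\quad\sum_k\Phi^k(y^kw)=-c\one.
\]
In other words, it says that $T_yw$ belongs to
\[
K_c=\Bigl\{(f_0,\dots,f_d)\in V^{d+1}\Bigm|\Phi^1f_0=\dots=\Phi^df_0=0,\ \sum_{k=1}^d\Phi^kf_k=-c\one\Bigr\}.
\]
So $\ker D_y=T_y^{-1}(K_0)$, and the neutral vectors form the preimage of $K_1\cap\{\sm(f_0)=0\}$. These subsets of $V^{d+1}$ are the same for all nearby configurations, and $T_y$ remains surjective. This proves (1).

For (2), write $-\one=\sum_k\Phi^kf_k$, where we may take $f_k\in V$. Any preimage of $(0,f_1,\dots,f_d)$ is neutral.
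\end{proof}

The next lemma supplies slack configurations. The Fourier argument in its proof is of the kind used by Linial, Meshulam and Rosenthal for sum complexes \cite{LMR}.

\begin{lemma}\label{lem:grid}
Let $A=\{0,\dots,L-1\}^\nu$ with $L\geq(d+1)\nu$. Let $V\subseteq\R^A$ be spanned by the functions that are independent of at least one coordinate. Let $\bar y\colon A\to U$ be a configuration with regular differences whose matrices $\Phi^k$ have all their columns in $V$. Fix a set $\mathcal R$ of $(d+1)\nu$ consecutive residues modulo $L$. Then arbitrarily near $\bar y$ there are configurations which are slack with respect to $V$, and which agree with $\bar y$ at every $p$ whose coordinate sum is not in $\mathcal R$ modulo $L$.
\end{lemma}

\begin{proof}
Identify $A$ with $(\Z/L)^\nu$, and let $H_j$ be the set of points with coordinate sum $j$. We first show that if $f\in V$ vanishes on $H_j$ for $\nu$ consecutive values of $j$, then $f=0$.

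Put $\omega=e^{2\pi i/L}$ and expand $f(p)=\sum_\xi c_\xi\omega^{\xi\cdot p}$. Since $f\in V$, we have $c_\xi=0$ unless some coordinate of $\xi$ is zero. For $p\in H_j$,
\[
f(p)=\sum_\xi\Bigl(\sum_{s\in\Z/L}c_{\xi+s\one}\,\omega^{sj}\Bigr)\omega^{\xi\cdot p},
\]
where $\xi$ now runs over representatives of the cosets of $(\Z/L)\one$. These representatives give distinct characters of $H_0$, so the functions $\omega^{\xi\cdot p}$ are linearly independent on its coset $H_j$. Hence each inner sum vanishes for $\nu$ consecutive $j$. It has at most $\nu$ nonzero terms, namely those with $s\in\{-\xi_1,\dots,-\xi_\nu\}$. By the Vandermonde determinant, all its coefficients are zero.

Now split $\mathcal R$ into $d+1$ blocks of $\nu$ consecutive residues, and let $A_0,\dots,A_d$ be the corresponding subsets of $A$. Define $h\colon A\to U$ to be $e_k$ on $A_k$ for $1\leq k\leq d$, and zero elsewhere. Then $h$ satisfies \eqref{eq:indep}: restricting to $A_0$ gives $f_0=0$, and then restricting to $A_k$ gives $f_k=0$. Condition \eqref{eq:indep} is the nonvanishing of some minor, so it holds for $h+\lambda\bar y$ for all but finitely many $\lambda$. It is also invariant under scaling. So $\bar y+\lambda^{-1}h$ is as required for all large $\lambda$.
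\end{proof}

Below, $[\,\cdot\,]$ is $1$ if the enclosed statement is true and $0$ otherwise, and $\sgn(0)=0$.

\begin{theorem}\label{thm:explicit}
Let $0<\eta<1/64$. For some $n\leq794$, there is a nonempty open set of $n$-point configurations in $(\R^3,\|\cdot\|_{(\eta)})$, none of which has the one-point property.
\end{theorem}

\begin{proof}
Let $A=\{0,\dots,11\}^3$ and $\bar y_p=p$. For a nonzero difference $z=p-q$, we claim that the maximum in \eqref{eq:eta} is attained only at the sign vector of $z$. Let $s$ be another nonzero vector in $\{-1,0,1\}^3$. If $s\cdot z=\|z\|_1$, then $s$ has fewer zeros than $z$, so it gives a smaller value. Otherwise $s\cdot z\leq\|z\|_1-1\leq32$, and the value is at most $\|z\|_1-1+64\eta<\|z\|_1$. This proves the claim.

Thus the differences are regular, and
\[
\Phi^1_{pq}=\sgn(p_1-q_1)\bigl(1+\eta[p_2=q_2]+\eta[p_3=q_3]\bigr).
\]
Each of the three summands is independent of $p_2$ or of $p_3$, and $\Phi^2,\Phi^3$ are similar. Lemma~\ref{lem:grid}, with $d=\nu=3$ and $L=12$, gives a slack configuration $y$ with the same matrices $\Phi^k$. Since $\sum_{b=0}^{11}\sgn(a-b)(-1)^b=1$ for $0\leq a\leq11$, the matrix $\Phi^1$ sends the vector $((-1)^{p_1})_p$ to $(144+24\eta)\one$. By Lemma~\ref{lem:slack}, every $y'$ near $y$ has a neutral vector, and $D_{y'}$ has constant rank $n$. By \eqref{eq:comm}, $D_y$ maps $V^\perp$ into $V$, so
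\[
n\leq2\dim V=2(12^3-11^3)=794.
\]

Being symmetric, $D_y$ has an invertible principal submatrix indexed by some $S\subseteq A$ of size $n$. For $y'$ near $y$ this submatrix stays invertible, so the columns indexed by $S$ span the column space of $D_{y'}$. Let $v$ be neutral for $y'$. Then $\one=D_{y'}v=D_{y'}w$ for some $w$ supported on $S$, and
\[
\sm(w)=v^\top D_{y'}w=\sm(v)=0.
\]
So $y'|_S$ is resonant. Hence $y|_S$ is stably resonant, and Remark~\ref{rem:one} applies.
\end{proof}

\section{Limits in any interval occur on open sets of lines}\label{sec:main}

Theorem~\ref{thm:explicit} gives no information on the size or sign of the error. In this section we prescribe the limit to any accuracy, starting from an arbitrary norm.

\begin{theorem}\label{thm:main}
Let $d\geq3$, let $N$ be a norm on $\R^d$, and let $\theta>0$. There is a polyhedral norm with $(1-\theta)N\leq\|\cdot\|\leq(1+\theta)N$ for which $U=(\R^d,\|\cdot\|)$ has the following property. For every nonempty finite $X\subset U$ and every nonempty open interval $I\subseteq\R$, there is a nonempty open set of lines to $X$ in $U$ on which $\lim_{t\to0}|X_t(u)|$ exists and belongs to $I$.
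\end{theorem}

Call a configuration $y$ \emph{indefinite} if $\ker D_y$ contains vectors $w_+$ and $w_-$, each with sum zero and moment zero, such that $Q_y(w_+)>0>Q_y(w_-)$. The theorem follows from three propositions. We state them, deduce the theorem, and then prove them in turn.

\begin{proposition}\label{prop:indef}
For $d\geq3$, every norm on $\R^d$ can be approximated, uniformly on its unit sphere, by polyhedral norms which admit a slack, indefinite configuration.
\end{proposition}

\begin{proposition}\label{prop:neutral}
If a polyhedral norm admits a slack, indefinite configuration, then it admits one which also has a neutral vector of moment zero.
\end{proposition}

\begin{proposition}\label{prop:pin}
Let $d\geq3$, and suppose that a polyhedral norm $\|\cdot\|$ on $\R^d$ admits a slack, indefinite configuration with a neutral vector of moment zero. Let $\kappa_1,\kappa_2\in\R$ and $\theta>0$. Then some polyhedral norm with $\|\cdot\|\leq\|\cdot\|'\leq(1+\theta)\|\cdot\|$ admits, for both $i=1$ and $i=2$, a stably resonant configuration with $\mu=0$ and $\kappa=\kappa_i$.
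\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The three propositions give a polyhedral norm, as close to $N$ as required, with stably resonant configurations having $\mu=0$ and $\kappa=1,-\sqrt2$. By Lemma~\ref{lem:add}, there are also such configurations with $\kappa=a-b\sqrt2$ for all positive integers $a,b$. These values are nonzero and dense in $\R$, so the corresponding values of $-2/\kappa$ are dense too.

Let $X=\{x_1,\dots,x_m\}$ and $I$ be given. The set
\[
\{\gamma\in\R^m\mid Z_X+\diag(\gamma)\text{ is invertible and }\sm((Z_X+\diag(\gamma))^{-1})\in I\}
\]
is open. It is also nonempty: take a nonzero $\alpha\in I$, put $\gamma_1=\alpha^{-1}-1$, and let $\gamma_2=\dots=\gamma_m\to\infty$, so that the inverse tends to $\diag(\alpha,0,\dots,0)$. We can therefore choose stably resonant configurations $u^i$ with $\mu(u^i)=0$ such that $\gamma=(-2/\kappa(u^i))_i$ lies in this set. Translate them as in Lemma~\ref{lem:sep}.

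In Proposition~\ref{prop:limit}, $B$ is now the identity and $C=\diag(\kappa(u^i)/2)$. The Schur complement of $C$ in $\Gamma$ is $Z_X+\diag(\gamma)$. So $\Gamma$ is invertible and $\lim_{t\to0}|X_t(u)|\in I$. For all nearby $u$, the configurations $u^i$ are still resonant, \eqref{eq:sep} holds with the same functionals, and $\Gamma$ depends continuously on $u$. Hence the limit exists and lies in $I$ throughout a neighbourhood of $u$.
\end{proof}

\begin{remark}
The analogue in coordinates of approximate continuity \cite{Y} also fails in $U$. Suppose that $|X|$ is defined, choose $I$ with $|X|\notin\overline I$, and let $\mathcal B$ be the set of displacements $u$ with $|X_1(u)|\in I$. Every point of the open set in Theorem~\ref{thm:main} belongs to $t^{-1}\mathcal B$ for all small $t$. By Fatou's lemma, $\mathcal B$ has positive lower density at the origin.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:indef}]
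Let $N$ be the given norm. Adding a small multiple of a Euclidean norm, we may assume that $N$ is strictly convex. Dual norms in this proof are taken with respect to $N$.

\emph{Step 1: the functionals.}
Choose $e$ with $N(e)=1$, a functional $\chi$ of dual norm $1$ with $\chi(e)=1$, and a two-dimensional subspace $\Pi\subseteq\ker\chi$. For nonzero $a\in\Pi$, choose a functional $g_a$ on $\R^d$ of dual norm $1$ with $g_a(a)=N(a)$, in such a way that $g_{\lambda a}=\sgn(\lambda)g_a$. Put $g_0=0$. By strict convexity, for $a\neq0$,
\begin{equation}\label{eq:strict}
g_{a'}(a)<N(a)\quad\text{unless $a'$ is a positive multiple of $a$}.
\end{equation}

Take a large integer $M\geq7$ and put $\beta=1/(M-4)$. In some basis of $\Pi$, let $a_j=(1,\alpha_j)$ for $1\leq j\leq M$, where the $\alpha_j$ are linearly independent over $\mathbb Q$. For $p\in\Z^M$ put $a(p)=\sum_jp_ja_j$. Then $a(p)\in\R a_j$ if and only if $p_i=0$ for all $i\neq j$. In particular, $p\mapsto a(p)$ is injective.

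For $j=1,2$, choose a functional $\ell_j$ on $\R^d$ with $\Pi\cap\ker\ell_j=\R a_j$. Put $c_1=-1$ and $c_2=\dots=c_M=1$. For $a\in\Pi$, $n\in\Z$ and a parameter $\eta>0$, define
\begin{gather*}
\rho(a)=\beta\Bigl(2+\sum_{j=1}^Mc_j[a\in\R a_j]\Bigr),\qquad
h_a=\sgn(\ell_1(a))\,\ell_1+\sgn(\ell_2(a))\,\ell_2,\\
\psi_{a,n}=g_a+\sgn(n)\rho(a)\chi+\eta[n=0]h_a.
\end{gather*}
We have $\beta\leq\rho(a)\leq3\beta$ for $a\neq0$, while $\rho(0)=M\beta=1+4\beta$. Also $\psi_{-a,-n}=-\psi_{a,n}$. For small $\eta$, the dual norm of $\psi_{a,n}$ is at most $1+3\beta$ when $a\neq0$, and at most $1+4\beta$ in all cases.

\emph{Step 2: two test vectors.}
For a positive integer $R$, let $\Delta_R\colon\Z\to\R$ take the values $1,-2,1$ at $0,R,2R$ and vanish elsewhere. It is orthogonal to all affine functions, and
\[
\sum_s\Delta_R(s)^2=6,\qquad\sum_{s,s'}\Delta_R(s)\Delta_R(s')|s-s'|=-4R.
\]
For $i=1,2$, define $f_i(p)=\Delta_R(p_i)\prod_{j\neq i}\Delta_1(p_j)$ on $\Z^M$, and put
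\[
S_i=\sum_{p,q}f_i(p)f_i(q)\,N(a(p-q))\,\rho(a(p-q)).
\]
The constant term of $\rho$ makes a contribution to $S_i$ that is bounded independently of $R$. To see this, sum first over $p_3$ and use $|N(z)-2N(z+a_3)+N(z+2a_3)|\leq2N(a_3)$. The $j$th indicator in $\rho$ selects the pairs $p,q$ that agree outside coordinate $j$. It contributes $-4\cdot6^{M-1}\beta c_jN(a_j)$ if $j\neq i$, and $R$ times this if $j=i$. Since $c_1<0<c_2$, we can fix $R$ so large that
\[
S_1>0>S_2.
\]

Let $L=2R+2M+1+(d+1)(M+1)$ and $A=\{0,\dots,L-1\}^{M+1}$. Write the elements of $A$ as $(p,n)$ with $p\in\Z^M$. For a parameter $\varepsilon>0$, set
\[
\bar y_{(p,n)}=a(p)+\varepsilon ne,\qquad w_i(p,n)=f_i(p)\Delta_1(n).
\]

\emph{Step 3: the norm.}
Choose a polyhedral norm $N_0$ with $(1-2\beta)N\leq N_0\leq(1-\beta)N$. Let $\|\cdot\|$ be the maximum of $N_0$ and the functionals $\psi_{a,n}$ for which $a+\varepsilon ne$ is a nonzero difference of $\bar y$. This finite set of pairs $(a,n)$ does not depend on $\varepsilon$ or $\eta$. We obtain a polyhedral norm with
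\[
(1-2\beta)N\leq\|\cdot\|\leq(1+4\beta)N,
\]
which is as close to $N$ as we wish when $M$ is large.

We claim that if $\varepsilon$ is small, and $\eta\leq\varepsilon^2$ is then small enough, each nonzero difference $z=a+\varepsilon ne$ is regular with $\varphi_z=\psi_{a,n}$. It suffices to show that $\psi_{a,n}(z)$ exceeds $N_0(z)$, and exceeds $\psi_{a',n'}(z)$ whenever $\psi_{a',n'}\neq\psi_{a,n}$.

If $a=0$, then $\psi_{a,n}(z)=(1+4\beta)N(z)$. Every other functional in the list is $-\psi_{a,n}$ or has dual norm at most $1+3\beta$, so the claim holds.

Suppose that $a\neq0$. As $\varepsilon,\eta\to0$, we have $\psi_{a,n}(z)\to N(a)$, $N_0(z)\to N_0(a)$ and $\psi_{a',n'}(z)\to g_{a'}(a)$. By \eqref{eq:strict}, it only remains to consider the case in which $a'$ is a positive multiple of $a$ and $\sgn n'\neq\sgn n$. In that case
\[
\psi_{a,n}(z)-\psi_{a',n'}(z)=\varepsilon n(\sgn n-\sgn n')\rho(a)+\eta\bigl([n=0]-[n'=0]\bigr)h_a(z).
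\]
For $n\neq0$ this is at least $\varepsilon\beta-O(\eta)$. For $n=0$ it equals $\eta(|\ell_1(a)|+|\ell_2(a)|)$. Both are positive, which proves the claim.

\emph{Step 4: the signs.}
By Step 3, for every difference of $\bar y$, including zero,
\[
\|a+\varepsilon ne\|^2=N(a)^2+2\varepsilon N(a)\bigl(n\,g_a(e)+|n|\rho(a)\bigr)+O(\varepsilon^2).
\]
In $Q_{\bar y}(w_i)$, the factors $\Delta_1$ in the last coordinate annihilate the terms that are affine in $n$. This leaves $Q_{\bar y}(w_i)=-8\varepsilon S_i+O(\varepsilon^2)$. For small $\varepsilon$ we therefore have $Q_{\bar y}(w_2)>0>Q_{\bar y}(w_1)$.

\emph{Step 5: slackness.}
Fix $(q,n')\in A$, and regard $\psi_{a(p-q),\,n-n'}$ as a function of $(p,n)$. It vanishes at $(q,n')$, so its values on $e_1,\dots,e_d$ are the columns of the matrices $\Phi^k$ indexed by $(q,n')$. The term involving $g$ is independent of $n$. The term coming from the constant in $\rho$ is independent of $p$. The terms coming from the $j$th indicator in $\rho$, or from $\ell_j$, are independent of $p_j$. So Lemma~\ref{lem:grid} applies with $\nu=M+1$.

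On the supports of $w_1$ and $w_2$ the coordinate sum is at most $2R+2M$. Taking $\mathcal R=\{2R+2M+1,\dots,L-1\}$, we get a slack configuration $y$ which agrees with $\bar y$ on these supports. Hence $Q_y(w_i)=Q_{\bar y}(w_i)$ and $y^kw_i=\bar y^kw_i$.

If $f$ is independent of some coordinate, then $f$ and $\bar y^kf$ are affine in that coordinate, so they are orthogonal to $w_i$. Thus $T_yw_i=0$. Since $\one\in V$, the sum and moment of $w_i$ vanish, and $D_yw_i=0$ by \eqref{eq:comm}. So $y$ is indefinite.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:neutral}]
If $y$ is slack, then so are $-y$ and all translates of $y$, with the same $V$. A distant union of slack configurations is slack with respect to $V\oplus V'$, because the off-diagonal blocks of its matrices $\Phi^k$ are constant. If one part is indefinite, then so is the union: extend $w_\pm$ by zero and use \eqref{eq:union}.

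Let $y$ be slack and indefinite. We first arrange that $\one$ lies in the span of the columns of the $\Phi^k$. If it does not, consider a distant union of two copies of $y$. A vector $(w,w')$ in the common kernel of its $d$ matrices satisfies
\[
\Phi^kw=-\varphi(e_k)\sm(w')\one,\qquad\Phi^kw'=\varphi(e_k)\sm(w)\one
\]
for all $k$. Some $\varphi(e_k)$ is nonzero, and $\one$ is not in the image of $\Phi^k$, so $\sm(w)=\sm(w')=0$. Thus, for the union, $\one$ is orthogonal to the common kernel. By antisymmetry it lies in the span of the columns.

By Lemma~\ref{lem:slack}(2), we may now assume that $y$ has a neutral vector $v$. Form a distant union of $y$ and $-y$. Replacing the regular vector $b$ by $-b$ if necessary, we can ensure that $a=\varphi(\mu_y(v))\geq0$. By \eqref{eq:union}, the vector $(v,v)/(1+a)$ is neutral for this union, and its moment is zero.
\end{proof}

An indefinite configuration with one neutral vector has many. To prove the last proposition we pick one with the desired value of $Q_y$, then add points which rule out all the others.

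\begin{proof}[Proof of Proposition~\ref{prop:pin}]
Let $y\colon A\to U$ be the given configuration, with vectors $w_\pm$ and a neutral vector $v_0$ of moment zero.

\emph{Step 1: room for new facets.}
Scale a Euclidean norm so that its maximum on the unit ball of $\|\cdot\|$ is $1$. This maximum is not attained at a regular vector, since a regular unit vector is the midpoint of a segment in the unit sphere. Scaling up slightly, we get a Euclidean norm $E$, with inner product $\langle\cdot,\cdot\rangle$, such that
\begin{itemize}
\item $E(z)<\|z\|$ for every nonzero difference $z$ of $y$;
\item $E(z)<(1+\theta)\|z\|$ for all $z\neq0$;
\item $E(z)>\|z\|$ on some nonempty open convex cone $\mathcal C$.
\end{itemize}
The set $\Omega=\bigcap_p(y_p+\mathcal C)$ is open, convex and unbounded, and contains no $y_p$.

\emph{Step 2: choosing neutral vectors.}
For $w\in\R^A$ put $P_w(o)=\sum_pw_pE(o-y_p)$. This function is continuous, and it is analytic on the connected set $\R^d\setminus y(A)$. It is not differentiable at $y_p$ if $w_p\neq0$. So for $w\neq0$ it cannot vanish throughout $\Omega$. Fix $o\in\Omega$ with $P_{w_+}(o)\neq0$.

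Every vector $v$ in the plane $v_0+\R w_++\R w_-$ is neutral with moment zero. The form $Q_y$ has signature $(1,1)$ on the span of $w_\pm$, so the plane has affine coordinates $(\sigma,\tau)$ in which $Q_y(v)=\sigma\tau+\text{const}$. The function $v\mapsto P_v(o)$ is affine and nonconstant, so it is unbounded above on every level set of $Q_y$ in the plane. For $i=1,2$ we can therefore choose $v_i$ in the plane with
\[
Q_y(v_i)=\kappa_i\quad\text{and}\quad P_{v_i}(o)>1.
\]

Since $v_i$ has sum and moment zero, $P_{v_i}$ tends to zero at infinity. Hence $P_{v_i}-1$ takes both signs on $\Omega$. As $d\geq3$, removing finitely many straight lines from $\Omega$ leaves a dense connected set. So $\Omega\cap\{P_{v_i}=1\}$ is not contained in any finite union of straight lines.

\emph{Step 3: adding points and facets.}
Let $s=\dim\ker D_y$. Choose points $o_{ij}\in\Omega\cap\{P_{v_i}=1\}$, for $i=1,2$ and $1\leq j\leq s$, such that no two of the vectors $z_{ijp}=o_{ij}-y_p$ are parallel. This can be done one point at a time, since each new point need only avoid finitely many straight lines.

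The $A\times s$ matrix $G_i=(E(z_{ijp}))_{p,j}$ satisfies $G_i^\top v_i=\one$. Since $v_i\notin\ker D_y$, there is an $A\times s$ matrix $H_i$ such that $H_i^\top v_i=0$ and $H_i^\top$ maps $\ker D_y$ isomorphically onto $\R^s$. Put $G_i'=G_i+\lambda H_i$. Then $G_i'^\top v_i=\one$. The determinant of $G_i'^\top\colon\ker D_y\to\R^s$ is a nonzero polynomial in $\lambda$, so this map is an isomorphism for all small $\lambda\neq0$. Define
\[
\psi_{ijp}(z)=(G'_i)_{pj}\frac{\langle z,z_{ijp}\rangle}{E(z_{ijp})^2},\qquad
\|z\|'=\max\Bigl(\|z\|,\ \max_{i,j,p}|\psi_{ijp}(z)|\Bigr).
\]
At $\lambda=0$ we have $|\psi_{ijp}|\leq E$, with equality only on $\R z_{ijp}$. The inequalities in Step 1 are strict, and the vectors $z_{ijp}\in\mathcal C$ are pairwise nonparallel. So for small $\lambda\neq0$:
\begin{itemize}
\item the two norms agree near every nonzero difference of $y$;
\item $\|\cdot\|'\leq(1+\theta)\|\cdot\|$;
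\item $\|z_{ijp}\|'=(G'_i)_{pj}$.
\end{itemize}
In particular, $y$ is slack for $\|\cdot\|'$, with the same distance matrix.

\emph{Step 4: stable resonance.}
Fix $i$, and work with the norm $\|\cdot\|'$. Let $\hat y$ consist of $y$ together with $o_{i1},\dots,o_{is}$. Write the distance matrix of a configuration near $\hat y$ as
\[
\hat D=\begin{pmatrix}D&G\\G^\top&*\end{pmatrix},
\]
so that $D=D_y$ and $G=G'_i$ at $\hat y$ itself. By Lemma~\ref{lem:slack}, $\dim\ker D=s$, and there is a vector $v$ with $Dv=\one$ and $\sm(v)=0$. The condition $\ker D\cap\ker G^\top=0$ is open, so $G^\top$ maps $\ker D$ isomorphically onto $\R^s$.

Suppose that $\hat D(w,c)=0$. Pairing $Dw+Gc=0$ with $\ker D$ shows that $c$ is orthogonal to $G^\top(\ker D)=\R^s$. Hence $c=0$, and then $w\in\ker D\cap\ker G^\top=0$. So $\hat D$ is invertible.

Every $w\in\ker D$ has $\sm(w)=v^\top Dw=0$. Adding a suitable such $w$ to $v$, we may assume that $G^\top v=\one$, and then $(v,0)$ is neutral for $\hat D$. Thus $\hat y$ is stably resonant. Its own neutral vector is $(v_i,0)$, so $\mu(\hat y)=0$ and $\kappa(\hat y)=\kappa_i$.
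\end{proof}

\section{The one-point property is generic for most norms}\label{sec:positive}

Give the set of norms on $\R^d$ the topology of uniform convergence on bounded sets. It is locally compact, and hence a Baire space. For $d\geq3$, the norms with the property in Theorem~\ref{thm:main} are dense. We finish by showing that they form a meagre set, and that there are none for $d\leq2$.

\begin{theorem}\label{thm:positive}
\begin{enumerate}
\item If $\dim U\leq2$, then $|X_t(u)|\to|X|$ along every line to every nonempty finite $X\subset U$.
\item For the $\ell_p$-norms on $\R^d$ with $1\leq p\leq\infty$, and for a residual set of norms on $\R^d$, the one-point property holds on a dense open set of $n$-point configurations, for every $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
A normed space of dimension at most two embeds isometrically in $L_1$ \cite{H}, so it is positive definite \cite[Thm.~3.6]{M}. Magnitude is Hausdorff continuous on the nonempty finite subsets of a finite-dimensional positive definite normed space \cite[Thm.~5.1]{P}. This gives (1).

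For (2), take $n\geq2$ and a configuration $y=(y_0,\dots,y_{n-1})$, with distances $d_{ij}$. Let
\[
F(y)=\det(g_{ij})_{i,j=1}^{n-1},\qquad g_{ij}=\tfrac12(d_{i0}+d_{j0}-d_{ij}).
\]
The matrix $(g_{ij})$ represents the form $-\frac12D_y$ on $\one^\perp$. If $F(y)\neq0$, then $y$ has the one-point property. This is the criterion behind \cite[Thm.~2.3]{RY}; it also follows from the proof of Proposition~\ref{prop:limit}, with $m=1$, $W_1=\one^\perp$ and $v_1$ omitted. Since $F$ is continuous, it is enough to show that $\{F\neq0\}$ is dense. We use Schoenberg's theorem that the distance matrix of distinct points in Euclidean space is negative definite on $\one^\perp$ \cite{S}, so that $F\neq0$ in that case.

\emph{A residual set of norms.} Fix $y$. The norms for which $F(y)\neq0$ form an open set. This set is dense, because for a Euclidean norm $E$ the value of $F(y)$ in the norm $N+\lambda E$ is a polynomial in $\lambda$ with nonzero leading coefficient. Now intersect these sets over all configurations with rational coordinates.

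\emph{The case $p<\infty$.} Consider the configurations in which each coordinate takes $n$ distinct values. They form a dense union of open convex cells, on each of which $F$ is analytic. Multiplying all coordinates but the first by $\lambda>0$ preserves each cell. As $\lambda\to0$, we approach a configuration of distinct collinear points, where $F\neq0$. So $F$ does not vanish identically on any cell.

\emph{The case $p=\infty$.} Configurations with regular differences are dense. Near any one of them,
\[
d_{ij}=\epsilon_{ij}\bigl(y_i^{k(i,j)}-y_j^{k(i,j)}\bigr)\qquad(i\neq j)
\]
for fixed indices $k(i,j)=k(j,i)$ and signs $\epsilon_{ij}=-\epsilon_{ji}$. So $F$ agrees locally with a polynomial, and we must show that this polynomial is nonzero. Substitute $y_0=0$ and $y_i=(s_i,\dots,s_i)$ into it, where the $s_i$ are indeterminates. This gives
\[
g_{ii}=\epsilon_{i0}s_i,\qquad
g_{ij}=\frac{\epsilon_{i0}-\epsilon_{ij}}2\,s_i+\frac{\epsilon_{j0}-\epsilon_{ji}}2\,s_j\quad(i\neq j),
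\]
which are linear forms with integer coefficients.

In the determinant of a symmetric matrix, a permutation and its inverse contribute equally, so only involutions survive modulo $2$. An involution other than the identity contributes a factor $g_{ij}^2$, which modulo $2$ is a combination of $s_i^2$ and $s_j^2$. Hence only the identity contributes to the coefficient of $s_1\cdots s_{n-1}$ modulo $2$. That coefficient is odd, so the polynomial is nonzero.
\end{proof}

\end{document}
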